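\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\theoremstyle{definition}
\newcommand{\e}{\varepsilon}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\pb}{\noindent\textbf{Proof. }}
\newcommand{\pe}{\hfill\rule{4pt}{8pt}}

\begin{document}

\title{Optimal Output Consensus of Discrete-time Linear Multi-agent Systems under Unmodeled Bounded Disturbances: The Sharp Factor $2\eu$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\noindent\bf Abstract}: This paper considers optimal output consensus for heterogeneous discrete-time linear agents whose disturbances are bounded but obey no known model. The agents are minimal, have scalar outputs and can hold a set point. The costs are smooth and strongly convex, and the digraph is strongly connected and weight-balanced. As a benchmark we take the least asymptotic peak error that output feedback can guarantee when the minimizer and the limit set of the disturbance, as seen at the output, are given in advance. We construct a deterministic distributed controller, with growing memory, whose error is at most $2\eu\approx5.44$ times this benchmark. No controller that keeps the inputs bounded attains a smaller factor for all agents. States and inputs are bounded if the agent has no zero on the unit circle. For harmonic disturbances with solvable regulator equations they are always bounded, and the same controller gives exponential convergence without knowing the frequencies or their number. For single-input agents, the factor $2\eu$ is also attained almost surely when the dynamics are unknown.

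\section{Introduction}

In optimal output consensus, a network of dynamic agents has to steer all outputs to the minimizer of a sum of private costs. A convenient approach is the embedded design of \cite{tdh}, where a distributed generator computes the minimizer and local regulators follow it. Tang, Zhu and Lv \cite{tzl} carried this out for identical discrete-time linear agents over weight-balanced digraphs. Their main theorem gives exact convergence when the disturbances come from a known linear exosystem. Heterogeneous agents and unbalanced digraphs were later treated in continuous time \cite{lylx,zljw}, and generators for time-varying digraphs are available \cite{nos}.

The disturbance model is harder to remove. In output regulation, adaptive internal models handle linear exosystems with unknown parameters \cite{bmt}, and recent work adds noise \cite{lw} or unknown plants \cite{dd}. For nonlinear exosystems and minimum-phase plants, \cite{bbm} bounds the error by the prediction error within a chosen model set. If only an amplitude bound is used, one arrives at $\ell_1$-optimal control \cite{dp} and its adaptive versions \cite{sok}, whose guarantees do not improve when the disturbance has structure. Nonstochastic and competitive control \cite{ch,gh} do compare with a controller chosen in hindsight. They use cumulative costs, however, which permit large errors to recur forever. We know of no result that bounds the asymptotic peak error, for every bounded disturbance, by a constant multiple of the error achievable with an exact disturbance model.

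This paper proves such a bound and finds the best constant. We keep the cost and graph assumptions of \cite{tzl} and consider minimal single-output agents that can hold a set point. There are three contributions. First, a deterministic distributed controller with no disturbance model comes within the factor $2\eu$ of the model-based optimum, also for unstable and non-minimum-phase agents (Theorem~\ref{thm:main}). For bounded exosystem trajectories it recovers the main theorem of \cite{tzl}, with exponential convergence and without knowledge of the exosystem. Second, no controller with bounded inputs has a smaller factor for all agents, even if it is centralized and randomized (Theorem~\ref{thm:lower}). Third, single-input agents attain the same factor almost surely without knowing their own dynamics or order (Theorem~\ref{thm:unknown}). These results are asymptotic, and the controllers store their past measurements.

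Section~\ref{sec:pre} fixes the notation and Section~\ref{sec:form} defines the problem and the benchmark. Section~\ref{sec:main} contains the design and the theorems. Examples and conclusions follow in Sections~\ref{sec:ex} and~\ref{sec:con}.

\section{Preliminaries}\label{sec:pre}

We write $|\cdot|$ for the Euclidean or spectral norm and $\eu$ for Euler's number. Time intervals consist of integers.

\subsection{Graph theory}

Let $\mathcal G$ be a digraph on $N\ge2$ nodes, with $a_{ij}>0$ if node $i$ hears node $j$ and $a_{ij}=0$ otherwise. Its Laplacian is given by $(LZ)_i=\sum_ja_{ij}(z_i-z_j)$. The digraph is weight-balanced if $\bm1^\top L=0$. If it is also strongly connected, the range of $L$ is $\bm1^\perp$, and $Z^\top LZ\ge\lambda_2|Z|^2$ on $\bm1^\perp$. Here $\lambda_2>0$ is the second smallest eigenvalue of $(L+L^\top)/2$.

\subsection{Sequences and limit sets}

Sequences are extended by zero outside their domain, and $q$ is the delay, $(qs)(t)=s(t-1)$. A map between sequences is \emph{causal} if its value at time $t$ depends only on its argument up to time $t$. An \emph{$m$-block} is a list of $m$ consecutive values. Blocks are compared in the maximum norm.

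The \emph{limit set} $\Omega(\delta)$ of a bounded scalar sequence $\delta$ consists of all pointwise limits $\omega\in\R^{\mathbb Z}$ of shifts $\delta(s_k+\cdot)$ with $s_k\to\infty$. It is nonempty, shift-invariant and compact in the product topology. A block of $\Omega=\Omega(\delta)$ means a block of one of its elements. Every such block is approximated by arbitrarily late blocks of $\delta$. By compactness, a bounded sequence $\delta'$ satisfies $\Omega(\delta')\subset\Omega$ if and only if, for every $m$, the distance from its $m$-blocks to the set of $m$-blocks of $\Omega$ tends to zero with time.

\section{Problem Formulation}\label{sec:form}

The agents are described by
\begin{align}\label{agent}
x_i(t+1)=A_ix_i(t)+B_iu_i(t)+d_i(t),\qquad y_i(t)=C_ix_i(t)\in\R,
\end{align}
for $i=1,\dots,N$ and $t\ge0$. Each triple $(C_i,A_i,B_i)$ is minimal, and the dimensions may differ between agents. The disturbance $d_i$ is an \emph{arbitrary bounded sequence}, and no bound on it is known. Agent $i$ has a private cost $f_i\colon\R\to\R$, and $y^*$ denotes the minimizer of $\sum_if_i$.

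\begin{ass}\label{ass:cost}
Each $f_i$ is $\underline l$-strongly convex with an $\bar l$-Lipschitz gradient.
\end{ass}
\begin{ass}\label{ass:graph}
The communication digraph is weight-balanced and strongly connected.
\end{ass}
\begin{ass}\label{ass:set}
For each $i$, the equations $X=A_iX+B_iU$, $C_iX=1$ have a solution.
\end{ass}

These are the assumptions of \cite{tzl} that do not involve the exosystem.

To define the benchmark, fix an agent and drop its index. Put $a(q)=\det(I-qA)$ and $\bar b(q)=qC\operatorname{adj}(I-qA)B$. Then
\begin{align}\label{arx}
ay=\bar bu+\delta,\qquad \delta=C\operatorname{adj}(I-qA)\big(x(0)\bm1_{\{t=0\}}+qd\big).
\end{align}
The \emph{lumped disturbance} $\delta$ is bounded and does not depend on the control. Only finitely many of its values depend on $x(0)$. The agent can compute $\delta(t)$ from \eqref{arx} before it chooses $u(t)$. By observability there is a vector $h$ with $C\operatorname{adj}(I-qA)h=1$. Hence every bounded $\delta$ occurs, with $x(0)=h\delta(0)$ and $d(t)=h\delta(t+1)$.

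The set $\Omega(\delta)$ lists the patterns that recur in $\delta$, and serves as an exact disturbance model. It may be nonlinear, infinite-dimensional and nondeterministic. Let $J$ be the infimum of all $\rho$ with the following property: \emph{some causal output feedback, designed with knowledge of $(C,A,B)$, $y^*$ and $\Omega(\delta)$, keeps $u$ bounded and ensures $\limsup_t|y(t)-y^*|\le\rho$ for every bounded lumped disturbance $\delta'$ with $\Omega(\delta')\subset\Omega(\delta)$.} This feedback may be nonlinear, discontinuous and time-varying. We write $J_i$ for the value of agent $i$.

The problem is then as follows. \emph{Find a distributed controller that uses no prior information on the disturbances, and a constant $c$ as small as possible, such that $\limsup_t|y_i(t)-y^*|\le cJ_i$ for every agent and all bounded disturbances.}

\begin{rem}
Any finite $c$ forces exact optimal output consensus whenever all $J_i$ vanish. No finite-dimensional linear time-invariant regulator, including that of \cite{tzl}, has a finite $c$. Indeed, its transfer function from $\delta$ to $y$ equals $1$ at $q=0$, so it blocks only finitely many frequencies. Yet $J=0$ for every sinusoid whose frequency is not a zero of the agent.
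\end{rem}

We rewrite $J$ by the polynomial method \cite{kuc}. Let $b$ be a greatest common divisor of the entries of $\bar b$. Write $\bar b=bb'$ and choose a polynomial column $p$ with $\bar bp=b$. Note that $b(0)=0$. By minimality $a$ and $b$ are coprime, so $aR+bQ=1$ for some polynomials $R,Q$, and $R(0)=1$. Assumption~\ref{ass:set} gives $a(1)=\bar b(1)U$, whence $b(1)\ne0$. For $u=pv$, equation \eqref{arx} yields
\begin{align}\label{youla}
y=b(Rv+Qy)+R\delta,\qquad v=a(Rv+Qy)-Q\delta .
\end{align}
Thus the law $Rv+Qy=y^*/b(1)+g$ gives $y-y^*=bg+R\delta$ for large $t$. Conversely, any feedback satisfies the last equation with $g=Rb'u+Qy-y^*/b(1)$, which is causal in $\delta$. Therefore
\begin{align}\label{J}
J=\inf_{\Gamma}\ \sup_{\delta':\ \Omega(\delta')\subset\Omega(\delta)}\ \limsup_{t\to\infty}|(b\,\Gamma\delta'+R\delta')(t)|,
\end{align}
where $\Gamma$ ranges over the causal maps that send each such $\delta'$ to a bounded sequence. In particular, if $(F\omega)(t)$ is a fixed continuous function of $\omega(t),\dots,\omega(t-m)$, then
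\begin{align}\label{hind}
J\le\max_{\omega\in\Omega(\delta)}|(b\,F\omega+R\omega)(0)|=\limsup_{t\to\infty}|(b\,F\delta+R\delta)(t)|.
\end{align}
So $J$ is finite, and it is at most the error of any such law chosen in hindsight.

\section{Main Results}\label{sec:main}

We keep the embedded structure and the generator of \cite{tzl}. The new component is the disturbance compensator.

\subsection{Optimal signal generation}

With $Z=\mathrm{col}(z_1,\dots,z_N)$ and $\nabla\tilde f(Z)=\mathrm{col}(\nabla f_i(z_i))$, the generator is
\begin{align}\label{osg}
\begin{split}
Z(t+1)&=Z(t)-\gamma[\alpha\nabla\tilde f(Z(t))+\beta LZ(t)+L\Lambda(t)],\\
\Lambda(t+1)&=\Lambda(t)+\gamma\alpha\beta LZ(t).
\end{split}
\end{align}
The next lemma is Lemma~2 of \cite{tzl} with different sufficient gains. Appendix~\ref{app:osg} repeats the argument for these gains.

\begin{lem}\label{lem:osg}
Let Assumptions~\ref{ass:cost} and~\ref{ass:graph} hold. Take $\alpha\ge\max\{1,2\bar l^2/(\underline l\lambda_2)\}$, $\beta\ge\alpha+4\alpha^2|L|^2/\lambda_2^2$, and $\gamma>0$ small enough. Then every solution of \eqref{osg} is bounded, and $z_i(t)\to y^*$ exponentially.
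\end{lem}

\subsection{Disturbance compensation}

The recorded disturbance suggests a chain of increasingly detailed models. Each fixed level of detail is eventually valid, but the agent never knows which levels it can trust. The following lemma provides one strategy that is good for all levels at once. The randomly shifted geometric scale in its proof is borrowed from online bidding \cite{ckny}.

\begin{lem}\label{lem:nest}
Let $I$ be a finite interval and let $\cP_1\supset\dots\supset\cP_m$ be nonempty finite subsets of $\R^I$. Let $\|\cdot\|$ be a seminorm on $\R^I\times\R^I$ with $\|(\omega,g)\|\ge\eta\max_I|g|$ for some $\eta>0$. Put
\[
V_j=\min_{G\ \mathrm{causal}}\ \max_{\omega\in\cP_j}\|(\omega,G\omega)\|.
\]
Then there is a causal map $G\colon\cP_1\to\R^I$ such that
\begin{align}\label{nest}
\|(\omega,G\omega)\|\le2\eu V_j+c_0\qquad\text{for all $j$ and all }\omega\in\cP_j,
\end{align}
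with $c_0=0$. Given an \emph{anchor} $(\omega^0,g^0)\in\cP_m\times\R^I$, one can also require $G\omega^0=g^0$, with $c_0=\|(\omega^0,g^0)\|$.
\end{lem}

\pb Fix $\e>0$ and $\vartheta\in[0,1)$. Let $\bar V_j$ be the least number of the form $\eu^{k+\vartheta}$, $k\in\mathbb Z$, that is at least $V_j+\e$. The sequence $\bar V_j$ is nonincreasing. Let $1=j_1<\dots<j_r$ be the indices at which it takes a new value. Put $\mathcal Q_l=\cP_{j_l}$, and let $G_l$ attain $V_{j_l}$.

There is a causal map $H_l\colon\mathcal Q_l\to\mathcal Q_{l+1}$ that is the identity on $\mathcal Q_{l+1}$. It copies $\omega$ as long as the part seen so far is an initial segment of an element of $\mathcal Q_{l+1}$. Afterwards it follows a fixed completion in $\mathcal Q_{l+1}$ of the last such segment. Define backwards
\[
\tilde G_l\omega=G_l\omega-G_lH_l\omega+\tilde G_{l+1}H_l\omega .
\]
Without an anchor, start from $\tilde G_r=G_r$. With an anchor, start from $\mathcal Q_{r+1}=\{\omega^0\}$ and $\tilde G_{r+1}\omega^0=g^0$. Each $\tilde G_l$ is causal and agrees with $\tilde G_{l+1}$ on $\mathcal Q_{l+1}$. Moreover,
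\[
(\omega,\tilde G_l\omega)=(\omega,G_l\omega)-(H_l\omega,G_lH_l\omega)+(H_l\omega,\tilde G_{l+1}H_l\omega),
\]
and the first two pairs on the right have seminorm at most $V_{j_l}$.

Let $\omega\in\cP_j$, and let $l$ be the largest index with $j_l\le j$. Then $\tilde G_1\omega=\tilde G_l\omega$ and $\bar V_{j_l}=\bar V_j$, so
\[
\|(\omega,\tilde G_1\omega)\|\le2\sum_{s=l}^r\bar V_{j_s}+c_0\le\frac{2\eu}{\eu-1}\bar V_j+c_0 .
\]
Now average $\tilde G_1$ over $\vartheta$. This preserves causality and the anchor. Since $\int_0^1\bar V_j\,d\vartheta=(\eu-1)(V_j+\e)$, convexity gives \eqref{nest} with $V_j+\e$ in place of $V_j$. The averaged maps stay bounded as $\e\to0$ because $\eta>0$, and any limit point satisfies \eqref{nest}. \pe

\medskip
Next we show that $J$ is almost attained under a model of finite precision. Let $\Omega=\Omega(\delta)$. Call a finite sequence of length at least $m$ \emph{$m$-admissible} if each of its $m$-blocks is within $1/m$ of a block of $\Omega$. The proof adapts the locking-sequence argument of inductive inference \cite{bb}. Juxtaposition of finite sequences denotes concatenation.

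\begin{lem}\label{lem:value}
For every $\rho>J$ there is an $m$ with the following property. On any finite interval there is a causal map $G$, defined on the $2m$-admissible sequences, such that $|G\omega|\le m$ at all times and $|b\,G\omega+R\omega|\le\rho$ except at the first $m+\deg b+\deg R$ times.
\end{lem}

\pb Choose $\Gamma$ in \eqref{J} with value less than $\rho$. By causality, its response $g$ to a finite sequence is well defined. We claim that there are an $m$ and a finite sequence $\sigma$, ending with an $m$-block $\bm s$ of $\Omega$, with the following property: whenever $\bm s\sigma'$ is $m$-admissible, the response to $\delta'=\sigma\sigma'$ satisfies
\begin{align}\label{lock}
|g|\le m\quad\text{and}\quad|bg+R\delta'|\le\rho\qquad\text{throughout }\sigma'.
\end{align}
Suppose not. Start with a $1$-block of $\Omega$, and do the following for $m=1,2,\dots$. Append a continuation $\sigma'$ as above that violates \eqref{lock}. The last $m$-block is then within $1/m$ of a block of some $\omega\in\Omega$. Append the next $m+1$ values of $\omega$. This preserves $m$-admissibility and ends with an $(m+1)$-block of $\Omega$. The resulting infinite sequence $\delta'$ is bounded and has $\Omega(\delta')\subset\Omega$. But either $\Gamma\delta'$ is unbounded or the error exceeds $\rho$ infinitely often. This contradiction proves the claim.

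Now let $\omega$ be $2m$-admissible. Its first $m$-block is within $1/(2m)$ of a block $\bm s'$ of $\Omega$. Choose a late stretch of $\delta$, of length at least $2m$, such that all its $m$-blocks are within $1/(4m)$ of blocks of $\Omega$, the first being that close to $\bm s$ and the last to $\bm s'$. Replace its first block by $\bm s$ and its last block by the first $m$-block of $\omega$. No entry changes by more than $3/(4m)$, so the new stretch is $m$-admissible.

Glue $\sigma$, this stretch and $\omega$ along their common blocks. Then \eqref{lock} applies throughout $\omega$, and the stretch can be chosen to depend only on the first $m$ values of $\omega$. Let $G\omega$ be zero at the first $m$ times and equal to the response of $\Gamma$ afterwards. This map has the required properties. \pe

\medskip
We can now define the compensator. Put
\[
\ell_k=\big\lceil\sqrt{\ln(k+3)}\,\big\rceil,\qquad t_0=0,\qquad t_{k+1}=t_k+\ell_k .
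\]
Stage $k\ge2$ runs on $I_k=[t_{k-2},t_{k+1}]$. It rounds signals to the nearest point of $\ell_k^{-1}\mathbb Z$ and uses the seminorm
\[
\|(\omega,g)\|_k=\max_{t_{k-1}\le t\le t_{k+1}}|(bg+R\omega)(t)|+\ell_k^{-1/2}\max_{I_k}|g| .
\]
Its models are built from past analogues, in the spirit of \cite{lor}.

\begin{enumerate}
\item \emph{Models.} For $1\le j\le\ell_k$, let $\cP_{k,j}$ be the set of all $\omega\colon I_k\to\ell_k^{-1}\mathbb Z$ such that each $j$-block of $\omega$ is within $1/j$ of a block of $\delta$ located in $[j,t_{k-2})$. These sets are finite and decrease with $j$. Empty ones are discarded.

\item \emph{Anchor.} Look for a real sequence $\varphi(t)=\sum_lc_l\zeta_l^{-t}$, $t\in\mathbb Z$, with at most $\ell_k$ terms, $|\zeta_l|=1$ and $b(\zeta_l)\ne0$, such that $b\varphi=\delta$ at the $2\ell_k$ times before $t_{k-2}$. By the Vandermonde determinant there is at most one, and Prony's method finds it. Let $\omega^0$ be the rounding of $b\varphi$ on $I_k$. If $\varphi$ exists, $\omega^0\in\cP_{k,\ell_k}$ and $\max_{I_k}|R\varphi|\le\ell_k^{1/4}$, use the anchor $(\omega^0,-R\varphi)$. Otherwise use none.

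\item \emph{Action.} Compute the values $V_{k,j}$ and a map $G$ as in Lemma~\ref{lem:nest}. Both tasks are linear programs. Let $\delta_k$ be the rounding of $\delta$ on $I_k$, and generate $g_k=G\delta_k$ online. Once the observed part of $\delta_k$ is not an initial segment of an element of $\cP_{k,1}$, put $g_k=0$ for the rest of the stage.
\end{enumerate}

Let $\chi_k$ be the piecewise linear hat function that equals $1$ at $t_k$ and vanishes outside $(t_{k-1},t_{k+1})$. The output of the compensator is
\begin{align}\label{comp}
g(t)=\sum_{k\ge2}\chi_k(t)g_k(t).
\end{align}

\begin{lem}\label{lem:comp}
For every bounded $\delta$, the signal \eqref{comp} has the following properties.
\begin{itemize}
\item[(i)] $g(t)=O((\ln t)^{1/4})$.
\item[(ii)] $\limsup_t|(bg+R\delta)(t)|\le2\eu J$.
\item[(iii)] If $\delta=b\varphi$ for large $t$, where $\varphi$ is a trigonometric polynomial, then $g$ is bounded and $bg+R\delta=0$ for large $t$.
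\end{itemize}
\end{lem}

\pb Let $k$ be large. The seminorm of an anchor is $c_0=O(\ell_k^{-1})+O(\ell_k^{-1/4})$, which tends to zero. The choice $G=0$ shows that $V_{k,1}=O(1)$. Thus \eqref{nest} gives $\max|g_k|=O(\ell_k^{1/2})$, which proves (i).

For (ii), take $\rho>J$ and the $m$ of Lemma~\ref{lem:value}. Fix $j\ge8m$ so large that all $2m$-blocks of $\delta$ located in $[j,\infty)$ are within $1/(4m)$ of blocks of $\Omega$. Then every element of $\cP_{k,j}$ is $2m$-admissible. Since $t_{k-1}-t_{k-2}\to\infty$, Lemma~\ref{lem:value} gives
\[
V_{k,j}\le\rho+m\ell_k^{-1/2}\qquad\text{for large }k.
\]
The $j$-blocks of $\delta$ located in $[j,\infty)$ form a bounded subset of $\R^j$, so finitely many of them form a $1/(2j)$-net of that subset. For large $k$ these have all been recorded, and hence $\delta_k\in\cP_{k,j}$. By \eqref{nest},
\[
|bg_k+R\delta|\le2\eu\rho+o(1)\qquad\text{on }[t_{k-1},t_{k+1}].
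\]
Write $b=\sum_rb_rq^r$. Since $\sum_k\chi_k(t)=1$ for $t\ge t_2$,
\begin{align*}
(bg+R\delta)(t)={}&\sum_k\chi_k(t)(bg_k+R\delta)(t)\\
&+\sum_{k,r}b_r[\chi_k(t-r)-\chi_k(t)]g_k(t-r).
\end{align*}
For large $t$, at most three stages contribute to the second sum. Each contributes $O(\ell_k^{-1}\ell_k^{1/2})=o(1)$. Letting $\rho\downarrow J$ proves (ii).

For (iii), delete the terms of $\varphi$ with $b(\zeta_l)=0$, and let $r$ terms remain. Let $n_k\le3\ell_k+1$ be the number of points of $I_k$. By Dirichlet's approximation theorem, there is a multiple $\tau$ of $n_k$ with $n_k\le\tau\le n_k\ell_k^{2r}$ and $|\zeta_l^\tau-1|\le2\pi\ell_k^{-2}$ for all $l$. For large $k$, the interval $I_k-\tau$ lies in $[k/2,t_{k-2})$, and $|\delta(t)-\delta(t-\tau)|\le1/(2\ell_k)$ on $I_k$. Hence $\delta_k\in\cP_{k,\ell_k}$. So every late stage uses the anchor $(\delta_k,-R\varphi)$ and returns $g_k=-R\varphi$. Thus $g=-R\varphi$ for large $t$. \pe

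\subsection{Solvability of optimal consensus problem}

Agent $i$ runs its component of \eqref{osg}, with gains as in Lemma~\ref{lem:osg}. It computes its own signal \eqref{comp}, denoted by $g^i$, and applies
\begin{align}\label{ctr}
u_i=p_iv_i,\qquad R_iv_i+Q_iy_i=z_i/b_i(1)+g^i .
\end{align}
Here $p_i,R_i,Q_i,b_i$ are the polynomials of agent $i$. The law determines $v_i(t)$ because $R_i(0)=1$. Only the two generator variables are communicated.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{ass:cost}--\ref{ass:set} hold. For all bounded disturbances, all initial states of \eqref{agent} and \eqref{osg}, and every $i$, the controller \eqref{ctr} has the following properties.
\begin{itemize}
\item[(a)] $\displaystyle\limsup_{t\to\infty}|y_i(t)-y^*|\le2\eu\,J_i$.
\item[(b)] $x_i$ and $u_i$ are $O((\ln t)^{1/4})$. They are bounded if $b_i$ has no zero on the unit circle.
\item[(c)] Suppose that $d_i=Ew$, where $w$ is a bounded solution of $w(t+1)=Sw(t)$ and $S$ has no eigenvalue in the open unit disc. Suppose also that $XS=A_iX+B_iU+E$, $C_iX=0$ is solvable. Then $x_i$ and $u_i$ are bounded, and $y_i(t)\to y^*$ exponentially.
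\end{itemize}
\end{thm}

\pb Drop the index. By \eqref{youla} and \eqref{ctr},
\begin{align}\label{closed}
y=\frac{bz}{b(1)}+bg+R\delta,\qquad v=\frac{az}{b(1)}+ag-Q\delta .
\end{align}
By Lemma~\ref{lem:osg}, $bz/b(1)\to y^*$ exponentially. So (a) follows from Lemma~\ref{lem:comp}(ii).

By observability, $x(t)$ is a fixed linear function of finitely many recent values of $y$, $u$ and $d$. Hence $x$ and $u$ are $O((\ln t)^{1/4})$, and they are bounded whenever $g$ is. If $b$ has no zero on the unit circle, then $1/b$ has a Laurent expansion there with exponentially decaying coefficients. Lemma~\ref{lem:comp}(i) then justifies the identity $g=b^{-1}(bg)$. Since $bg$ is bounded by Lemma~\ref{lem:comp}(ii), so is $g$. This proves (b).

In case (c), $w$ is a trigonometric polynomial. The pair $(Xw,Uw)$ is a trajectory of \eqref{agent} with the same disturbance and zero output. Applying \eqref{arx} to it gives $\delta=-\bar bUw=b\varphi$ for large $t$, where $\varphi=-b'Uw$. Lemma~\ref{lem:comp}(iii) and \eqref{closed} finish the proof. \pe

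\begin{rem}
Part (c) contains the main theorem of \cite{tzl} for bounded exosystem trajectories. The agents may differ, the matrices $E,S$ and their size are unknown, and the joint observability assumption of \cite{tzl} is not needed. Growing exosystem modes, which the model in \cite{tzl} also permits, are not covered. The proof uses the network only through $z_i\to y^*$. So \eqref{osg} may be replaced by another exponentially convergent generator, such as that of \cite{nos} for time-varying digraphs.
\end{rem}

\begin{rem}
The set $\cP_{k,1}$ has at most $O(\ell_k)^{3\ell_k+1}=k^{o(1)}$ elements, so the linear programs grow more slowly than any power of time. No bound on the length of the transient is claimed. The anchor relies on an exact fit, but it is needed only for part (c).
\end{rem}

\subsection{Optimality of the factor}

We now show that the loss in Lemma~\ref{lem:nest} cannot be avoided. The proof uses a load that grows until it stops without warning. A similar idea gives the constant $\eu$ in online speed scaling \cite{bkp}.

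\begin{thm}\label{thm:lower}
For every $0<c<2\eu$ there is a stable, minimal, second-order, single-input agent that satisfies Assumption~\ref{ass:set}, has no zero on the unit circle, and has the following property. No causal controller ensures, for every bounded disturbance, that with probability one $u$ is bounded and $\limsup_t|y(t)-y^*|\le cJ$. This holds even if the controller knows the agent and $y^*$, measures the state, and is randomized.
\end{thm}

\pb Choose an integer $\nu$ such that $\kappa=1/(2\eu)+2/\nu$ satisfies $c\kappa<1$, and put $\mu=\eu^{-1/\nu^2}$. Take
\[
A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}-\mu\\1\end{bmatrix},\qquad C=\begin{bmatrix}1&0\end{bmatrix},
\]
with $x(0)=0$ and $d(t)=\mathrm{col}(\delta(t+1),0)$. Then $y=bu+\delta$ with $b=q(q-\mu)$, and we may take $R=1$. The state at time $t$ involves only the values of $\delta$ up to time $t$. For $k\ge0$ define the pulse
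\[
\psi_k(t)=\begin{cases}\mu^{-t}-1,&1\le t\le k,\\ (\mu^{-k}-1)\big(1-(t-k)/\nu\big),&k<t\le k+\nu,\end{cases}
\]
which is zero elsewhere. In particular $\psi_0=0$.

\emph{Step 1: if $\Omega(\delta)$ consists of shifts of $\psi_0,\dots,\psi_k$, then $J\le\kappa\mu^{-k}$.}
Every $\omega\in\Omega(\delta)$ is nonnegative, and $|\omega(t)-\omega(t-1)|\le\mu^{-k}/\nu$. Since $1-\mu\le\nu^{-2}$ and $x\eu^{-x}\le1/\eu$, we have for $s\le k$
\[
(1-\mu)\sum_{r\ge s}\mu^{r-s}\psi_k(r)\le\frac{(k-s)\mu^{-s}+\nu\mu^{-k}}{\nu^2}\le\Big(\frac1\eu+\frac1\nu\Big)\mu^{-k}=:D'.
\]
The bound $D'$ also holds for $s>k$ and for the smaller pulses, hence for every $\omega$ and $s$. Put $D=(1/\eu+2/\nu)\mu^{-k}$ and
\[
g^0(t)=\max_{s\le t+1}\ \sum_{r=s}^t\mu^{r-t-1}(\omega(r)-D),
\]
where the empty sum is zero. We have
\[
(1-\mu)\sum_{r=s}^t\mu^{r-s}(\omega(r)-D)\le D'-D(1-\mu^{t+1-s}),
\]
which is negative once $t-s$ exceeds a fixed number. So on $\Omega(\delta)$ the signal $g^0$ is a continuous function of finitely many past values. It obeys the queueing recursion $\mu g^0(t)=\max\{0,g^0(t-1)+\omega(t)-D\}$. Consequently
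\[
\epsilon(t):=g^0(t-1)-\mu g^0(t)+\omega(t)=\min\{D,g^0(t-1)+\omega(t)\}\in[0,D].
\]
For $g=g^0-D/(2-2\mu)$ we obtain
\[
(bg+\omega)(t)=\epsilon(t-1)-D/2+\omega(t)-\omega(t-1).
\]
Its modulus is at most $D/2+\mu^{-k}/\nu=\kappa\mu^{-k}$, and \eqref{hind} applies.

\emph{Step 2: one history after which the controller handles every pulse well.}
Suppose that a controller as in the statement exists. Fix an integer $K$ with $(1-c\kappa)K>5/(1-\mu)$. A \emph{$k$-violation} is a time at which $|y-y^*|>c\kappa\mu^{-k}+1$. A \emph{$(k,m)$-word} is a finite, possibly empty, concatenation of pieces, each consisting of at least $m$ zeros followed by one of $\psi_0,\dots,\psi_k$.

We claim that for every finite disturbance history $\sigma$ and all $k,m$, there are a $(k,m)$-word $\sigma'$ and an $m'\ge m$ with the following property. For every $(k,m')$-word $\sigma''$ appended to $\sigma\sigma'$, the probability of a $k$-violation during $\sigma''$ is at most $1/(K+2)$.

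Otherwise we could append, for $m'=m,m+1,\dots$ in turn, a $(k,m')$-word with a larger violation probability. The gaps between pulses would tend to infinity, so Step~1 would give $J\le\kappa\mu^{-k}$. By the reverse Fatou lemma, infinitely many $k$-violations would occur with probability at least $1/(K+2)$. This contradicts the assumed guarantee.

Start from the history $\delta(0)=0$ and $m=1$. Apply the claim for $k=K,K-1,\dots,0$, each time taking the previous $\sigma\sigma'$ and $m'$ as the new $\sigma$ and $m$. Let $\sigma^*$ and $m^*$ be the final values. For $0\le k\le K$, let \emph{run $k$} use the disturbance consisting of $\sigma^*$, then $m^*$ zeros, then $\psi_k$, then zeros forever.

In run $k$, what follows the history built at level $k$ is an increasing union of words allowed at that level. So a $k$-violation after $\sigma^*$ has probability at most $1/(K+2)$. Use the same random numbers in all $K+1$ runs. By the union bound, there is an outcome for which every run has a bounded input and no run $k$ has a $k$-violation after $\sigma^*$. Fix this outcome.

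\emph{Step 3: the contradiction.}
Shift time so that the final pulses start at $t=1$. Let $\Delta y,\Delta u$ be the differences between run $K$ and run $0$. They vanish for $t\le0$, and $\Delta y=b\Delta u+\psi_K$. Since $\Delta u$ is bounded and $b(\mu)=0$,
\[
\sum_{t\ge1}\mu^t\Delta y(t)=\sum_{t\ge1}\mu^t\psi_K(t)\ge K-\frac1{1-\mu}.
\]
For $t\le K$, run $K$ coincides with run $t$ up to time $t$. Hence $|\Delta y(t)|\le c\kappa\mu^{-\min\{t,K\}}+3$ for all $t\ge1$. The left side above is therefore at most $c\kappa K+4/(1-\mu)$. This contradicts the choice of $K$. \pe

\medskip
Thus $2\eu$ is the best factor valid for all agents. A particular agent may admit a smaller one.

\subsection{Agents with unknown dynamics}

Finally, let an agent have one input, so that we may take $b=\bar b$ and $v=u$. Suppose it knows neither $(C,A,B)$ nor its order. Following Granichin and Fomin \cite{gf}, we identify it with a random test signal scaled to the size of the data. Let $\xi(t)$ be independent fair signs, and put
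\[
\theta_t=\ln(t+3),\qquad M(t)=\max_{s\le t}\{1,|y(s)|,|u(s-1)|\}.
\]
At time $t\ge2$, with $m=\lfloor t/2\rfloor$ and $j\le m$, form
\[
Y_j=\frac1m\sum_{s=0}^{m-1}\frac{\xi(s)y(s+j)}{M(s)},\qquad U_j=\frac1m\sum_{s=0}^{m-1}\frac{\xi(s)u(s+j)}{M(s)} .
\]
Consider the polynomial pairs with $\hat a(0)=1$, $\hat b(0)=0$, coefficients bounded by $\theta_t$, and
\begin{align}\label{test}
\Big|\sum_r(\hat a_rY_{j-r}-\hat b_rU_{j-r})\Big|\le t^{-1/3},\qquad0\le j\le m .
\end{align}
Choose one of least degree $\hat n=\max\{\deg\hat a,\deg\hat b\}$. Solve $\hat a\hat R+\hat b\hat Q=1$ with degrees less than $\hat n$.

Stage $k$ of the compensator uses no anchor. It takes the estimates of time $t_{k-2}$ and replaces $b,R,\delta$ by $\hat b,\hat R,\hat ay-\hat bu$. Let $u^c(t)$ be the value of $u(t)$ that solves $\hat Ru+\hat Qy=z/\hat b(1)+g$ with the current estimates. Ties are broken by least norm, and $u^c$ or $g_k$ is zero when it is undefined. The agent applies
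\begin{align}\label{ctr2}
u(t)=\operatorname{sat}_{\theta_tM(t)}(u^c(t))+M(t)\xi(t)/\theta_t,
\end{align}
where $\operatorname{sat}_r$ is the projection onto $[-r,r]$.

\begin{thm}\label{thm:unknown}
Let Assumptions~\ref{ass:cost}--\ref{ass:set} hold, and let the initial states and the bounded disturbances be fixed independently of the signs. For every single-input agent that uses \eqref{ctr2} instead of \eqref{ctr}, parts (a) and (b) of Theorem~\ref{thm:main} hold with probability one.
\end{thm}

The proof is given in Appendix~\ref{app:unknown}.

\section{Examples}\label{sec:ex}

We evaluate the guarantees analytically in three cases.

\emph{Harmonic disturbances.} The agents in the example of \cite{tzl} have $a=(1-q)^2$ and $b=q(1+q)/2$, and the disturbance has frequency $1$. Although $b(-1)=0$, Theorem~\ref{thm:main}(c) gives bounded trajectories and exponential convergence. The same controller works for any finite sum of sinusoids with frequencies in $[0,\pi)$.

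\emph{Disturbances determined by their past.} Suppose that $b$ has no zero on the unit circle and that each $\omega\in\Omega(\delta)$ is determined by its values at $t\le0$. This holds if $d$ is almost periodic, or if $\delta$ obeys a continuous recursion of finite order. By the Stone--Weierstrass theorem, the continuous function $\omega\mapsto-(b^{-1}R\omega)(0)$ is a uniform limit on $\Omega(\delta)$ of polynomials in finitely many past values. So $J=0$ by \eqref{hind}, and the output converges to $y^*$.

\emph{Noisy chaos.} Let $y(t+1)=y(t)+u(t)+d(t)$, so that $b=q$ and $R=1$. Let $|d-w|\le\e$, where $w(0)\in[0,1]$ and $w(t+1)=\Phi(w(t))$ with $\Phi(s)=\max\{0,4s(1-s)\}$. Since $\Phi$ is $4$-Lipschitz, the choice $F=-\Phi$ in \eqref{hind} gives $J\le5\e$. The asymptotic error is therefore at most $10\eu\,\e$, although the controller knows neither $\Phi$ nor $\e$.

\section{Conclusions}\label{sec:con}

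For minimal single-output linear agents under Assumptions~\ref{ass:cost}--\ref{ass:set}, the lack of a model for a bounded disturbance costs at most a factor $2\eu$ in the asymptotic peak error. This factor is sharp over the class of agents. It is also attained almost surely by single-input agents with unknown dynamics. The best factor for a given agent, and the performance possible with bounded memory, remain open.

\appendix

\section{Appendix: Proof of Lemma~\ref{lem:osg}}\label{app:osg}

We use the Lyapunov function of \cite{tzl}. Since $\bm1^\top\nabla\tilde f(y^*\bm1)=0$, there is a $\Lambda^*$ with $L\Lambda^*=-\alpha\nabla\tilde f(y^*\bm1)$. Let $\Pi$ be the orthogonal projection onto $\bm1^\perp$. Put $\bar Z=Z-y^*\bm1$, $W=\Pi(\Lambda-\Lambda^*+\alpha\bar Z)$ and $\Delta=\nabla\tilde f(Z)-\nabla\tilde f(y^*\bm1)$. Using $L=\Pi L=L\Pi$, we get
\begin{align*}
\bar Z(t+1)&=\bar Z-\gamma[\alpha\Delta+(\beta-\alpha)L\bar Z+LW],\\
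W(t+1)&=W-\gamma[\alpha^2\Pi\Delta-\alpha^2L\bar Z+\alpha LW].
\end{align*}
The increment of $V=|\bar Z|^2+\alpha^{-3}|W|^2$ is $-2\gamma\Psi+O(\gamma^2)V$, where
\begin{align*}
\Psi\ge{}&\alpha\underline l|\bar Z|^2+(\beta-\alpha)\lambda_2|\Pi\bar Z|^2+\alpha^{-2}\lambda_2|W|^2\\
&-\alpha^{-1}\bar l|W||\bar Z|-2|L||W||\Pi\bar Z| .
\end{align*}
By Young's inequality, the two subtracted terms sum to at most
\[
\frac{\lambda_2}{2\alpha^2}|W|^2+\frac{\bar l^2}{\lambda_2}|\bar Z|^2+\frac{4\alpha^2|L|^2}{\lambda_2}|\Pi\bar Z|^2 .
\]
Hence $\Psi\ge\alpha\underline l|\bar Z|^2/2+\lambda_2|W|^2/(2\alpha^2)$, and $V$ decays exponentially for small $\gamma$. Since $\bm1^\top\Lambda$ is constant, $\Lambda$ is bounded. \pe

\section{Appendix: Proof of Theorem~\ref{thm:unknown}}\label{app:unknown}

Let $n=\max\{\deg a,\deg b\}$, and take $R,Q$ of degrees less than $n$. The symbol $\tilde O$ hides powers of $\theta_t$.

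\emph{Identification.} For the true pair, the sum in \eqref{test} equals
\[
\frac1m\sum_{s<m}\xi(s)\delta(s+j)/M(s).
\]
This is an average of martingale differences of size $O(\theta_t)$. So are $Y_j$ and $U_j$ for $-n\le j<0$, and so is $U_0-m^{-1}\sum_{s<m}\theta_s^{-1}$. By the Azuma--Hoeffding inequality, each of these $O(t)$ averages exceeds $t^{-1/3}$ in modulus with probability at most $2\exp(-c_1t^{1/3}/\theta_t^2)$, for some $c_1>0$. By the Borel--Cantelli lemma, almost surely none does for large $t$. We work on this event.

For large $t$ the true pair passes the test, so $\hat n\le n$. Also $U_0\ge1/(2\theta_t)$. Equations \eqref{arx} and \eqref{ctr2} give $M(s+1)=O(\theta_s)M(s)$, so $U_j=\tilde O(1)$ for $0\le j\le2n$.

Put $Y=\sum_{j=0}^{2n}Y_jq^j$ and $U=\sum_{j=0}^{2n}U_jq^j$, and compute modulo $q^{2n+1}$. Both $aY-bU$ and $\hat aY-\hat bU$ have coefficients $\tilde O(t^{-1/3})$, while $1/U$ has coefficients $\tilde O(1)$. The identity
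\[
(\hat ab-a\hat b)U=a(\hat aY-\hat bU)-\hat a(aY-bU)
\]
therefore shows that $(\hat a-a)b-a(\hat b-b)=O(t^{-1/4})$. By coprimeness, the linear map $(a^\circ,b^\circ)\mapsto a^\circ b-ab^\circ$ is injective on pairs of degree at most $n$ with $a^\circ(0)=0$. Hence $\hat a-a$ and $\hat b-b$ are $O(t^{-1/4})$, and eventually $\hat n=n$. The Sylvester matrix of $(a,b)$ is nonsingular, so $\hat R-R$ and $\hat Q-Q$ are $O(t^{-1/4})$ as well.

\emph{Size of the signals.} For $t\in I_k$, the residual $\hat ay-\hat bu$ used by stage $k$ differs from $\delta$ by $O(t^{-1/4}M(t))$ on $[0,t]$. As in Lemma~\ref{lem:comp}(i), comparison with $G=0$ gives
\[
|g(t)|=O\big(\theta_t^{1/4}(1+t^{-1/4}M(t))\big).
\]
So the saturation in \eqref{ctr2} is eventually inactive, and
\begin{align}\label{pert}
Ru+Qy=z/b(1)+g+O(M(t)/\theta_t).
\end{align}
By \eqref{youla}, $|y(t)|+|u(t)|\le O(\theta_t^{1/4})+o(1)M(t)$. Taking the running maximum gives $M(t)=O(\theta_t^{1/4})$.

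\emph{The error bound.} It follows that $g(t)=O(\theta_t^{1/4})$ and that the last term in \eqref{pert} tends to zero. The residual of stage $k$ equals $\delta+o(1)$ uniformly on $[0,t_{k+1}]$. In the proof of Lemma~\ref{lem:comp}(ii), the admissibility of the elements of $\cP_{k,j}$ has a margin of $1/(8m)$, and the inclusion $\delta_k\in\cP_{k,j}$ has a margin of $1/(2j)-o(1)$. Both therefore remain true for large $k$.

Replacing $(b,R)$ by $(\hat b,\hat R)$ changes $\|(\omega,g)\|_k$ by $o(1)$, uniformly for bounded $\omega$ and $g=O(\ell_k^{1/2})$. So that proof again gives $\limsup_t|bg+R\delta|\le2\eu J$. By \eqref{pert}, the equations \eqref{closed} hold up to terms that tend to zero. Parts (a) and (b) now follow as in Theorem~\ref{thm:main}. \pe

\end{document}
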